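# Bayesian Quadrature for Risk Control without Identically Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration data for a predictive model are often pooled from different sites, users or time periods. Snell and Griffiths (2025) bound the risk of a black-box model by a Dirichlet-weighted average $L^+$ of its calibration losses, assuming that these are identically distributed. We remove this assumption. For any $n$ independent losses in $[0,B]$ and any confidence level $\beta>1-e^{-2}\approx0.865$, the $\beta$-quantile of $(1+3/n)L^+$ is an upper confidence bound for the average risk. The individual distributions are unknown and may differ arbitrarily. A correction of order $1/n$ is necessary. The recent proof of Gaffke's conjecture certifies only the smallest of the individual risks in this setting, while classical bounds for the average are wider at first order.

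## 1. Introduction

A performance guarantee depends on its assumptions about the calibration data. A diagnostic model may be calibrated on scans from many hospitals, and a language model on prompts chosen to range from easy to hard. Independence is often plausible in these cases, but a shared distribution is not.

Snell and Griffiths (2025) reinterpreted conformal prediction as Bayesian quadrature. Their main theorem bounds the risk by a random variable $L^+$ whose mean recovers conformal risk control. Its quantiles coincide with a confidence bound of Gaffke (2005), which Vlassis and Thomas (2026) have since proved valid. However, when the calibration points have different risks, that theorem bounds only the smallest one. A single point with risk zero makes it vacuous.

In this paper, we show that the same quantiles bound the *average* risk once they are multiplied by $1+3/n$. The result holds at every sample size and at all confidence levels above $1-e^{-2}$, which include 90%, 95% and 99%. It needs no group labels and no limit on the heterogeneity. With a thousand calibration points, the bound grows by 0.3% of its value. We also cover weighted calibration sets and show that the order $1/n$ cannot be improved.

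## 2. Background

### 2.1 The Quadrature Bound

Given losses $\ell_1,\dots,\ell_n\le B$, define

$$L^+=U_0B+\sum_{i=1}^nU_i\ell_i,\qquad (U_0,\dots,U_n)\sim\mathrm{Dir}(1,\dots,1),$$

and let $b^*_\beta=\inf\{b:\Pr(L^+\le b\mid\ell_{1:n})\ge\beta\}$. For i.i.d. losses with mean $L$, Theorem 4.3 of Snell and Griffiths (2025) asserts that $L^+$ stochastically dominates the posterior of $L$ under every prior. Averaging this assertion over the data gives

$$\Pr(L>b^*_\beta)\le1-\beta. \tag{1}$$

The averaging matters, because the law of the quantile spacings given the losses depends on the prior. For example, under a Dirichlet process prior with uniform base measure on $[0,B]$ and mass tending to infinity, the posterior of $L$ concentrates at $B/2$. This violates the dominance whenever all observed losses are below $B/4$. We therefore work with (1), the form of the theorem that does hold for every prior. Equivalently, it holds for every fixed loss distribution.

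### 2.2 Gaffke's Conjecture

Inequality (1) was conjectured by Gaffke (2005) and by Learned-Miller and Thomas (2020). In our notation, Vlassis and Thomas (2026) proved that independent integrable losses bounded above by $B$ satisfy

$$\Pr\Big(\min_iE\ell_i>b^*_\beta\Big)\le1-\beta\qquad\text{for all }\beta\in(0,1). \tag{2}$$

### 2.3 Summary and Prospectus

Our goal is to replace the minimum in (2) by the average. Differences between the means inflate the sample variance, which suggests that $L^+$ becomes more conservative. In finite samples this suggestion is false, and we must bound how far it can fail. Our proof does not use (2).

## 3. Decision-theoretic Formulation

Let $z_1,\dots,z_n$ be independent calibration points, each with its own unknown distribution. A control parameter $\lambda$ incurs losses $\ell_i=\ell(z_i,\lambda)\in[0,B]$. We allow fixed weights $w_i\in[0,1]$ with $N=\sum_iw_i>0$, which may be used to discount old data. The *average risk* is

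$$\bar R(\lambda)=\frac1N\sum_{i=1}^nw_i\,E\ell(z_i,\lambda).$$

This is the risk on a test point drawn from the weighted mixture of the calibration distributions. We seek a decision rule $\hat\lambda$ with $\Pr(\bar R(\hat\lambda)>\alpha)\le1-\beta$, whatever those distributions are.

Let $\xi_0,\xi_1,\dots$ be independent standard exponential variables, independent of the data. From now on we set

$$L^+=\frac{\xi_0B+\sum_{i=1}^nw_i\xi_i\ell_i}{\xi_0+\sum_{i=1}^nw_i\xi_i}, \tag{3}$$

with $b^*_\beta$ defined as before. With unit weights, $N=n$ and (3) is exactly the variable of Section 2.1.

## 4. Our Approach

We embed the calibration data in a process whose coordinates increase over time and which has the true distribution at time zero. The bound can fail only if this process has entered a certain set by time zero. We show that each possible way of entering puts at most a fraction $1-\beta$ of its probability at negative times.

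Section 4.1 sets up the notation, and Section 4.2 constructs the process. Section 4.3 removes its dependence on the unknown means. Section 4.4 states the resulting bounds, and Section 4.5 shows that the correction is needed. All proofs are in Appendix B.

### 4.1 Reformulation as a Ratio of Integrals

Let $I=(-\infty,1)$. For a nonnegative function $g$ on $I$ with finite positive integral, define

$$\kappa(g)=\frac{\int_{-\infty}^0g(t)\,dt}{\int_{-\infty}^1g(t)\,dt}.$$

Zhu and Duchi (2026) use this ratio, for products of linear factors, to test a common bound on the means.

Write $g\succeq\tilde g$ if $g\le\tilde g$ almost everywhere on $(-\infty,0)$ and $g\ge\tilde g$ almost everywhere on $(0,1)$. This relation is transitive and is preserved by products of nonnegative functions. It implies $\kappa(g)\le\kappa(\tilde g)$.

For $v\ge-1$, let

$$\phi_v(t)=(1+vt)_+\,e^{-vt}.$$

This function is log-concave and at most one, and it is positive on $I$ if $v\le0$. We call $\psi$ a *flattening* of $y\ge-1$ in either of two cases:

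- $y\ge0$, and $\psi=\phi_v$ for some $v\in[0,y]$.
- $y<0$, and $\psi:I\to(0,1]$ is log-concave with $\psi\succeq e^{ct^2}\phi_y$ for some $c\ge0$.

### 4.2 Monotone Paths

It will suffice to treat variables with at most two values. The first lemma moves such a variable upward so that its unknown mean enters the likelihood ratio only through an exponential factor and a flattening.

**Lemma 4.1.** *Let $Y$ take the values $l<h$, where $l\ge-1$, with positive probabilities $q$ and $p=1-q$. There is a continuous, nondecreasing, piecewise $C^1$ function $p(\cdot):I\to[0,1]$ with $p(-\infty)=0$, $p(0)=p$ and $p'(0)>0$ that has the following properties. Put $G_h(t)=p(t)/p$ and $G_l(t)=(1-p(t))/q$.*

1. *For each $y\in\{l,h\}$, there is a flattening $\psi$ of $y$ with $G_y\succeq e^{(y-EY)t}\psi$.*
2. *$p'(t)/p'(0)\succeq e^{(h-EY-2h_+)t}$.*

When these factors are multiplied over the sample, the means in the exponents combine into their sum.

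### 4.3 Elimination of the Individual Means

The flattenings still depend on the unknown distributions. The next lemma removes this dependence for negative observations. It is the source of our restriction on $\beta$.

**Lemma 4.2.** *Let $g_0$ and $g_1=e^\rho g_0$ be integrable log-concave functions on $I$ that are positive near zero. Suppose that $\rho$ is real-valued and $e^\rho\succeq e^{ct^2}$ for some $c\ge0$. If $\kappa(g_0)<e^{-2}$, then $\kappa(g_1)\le\kappa(g_0)$.*

For $S>0$ and $v\in[-1,\infty)^n$, define

$$W_{S,v}=S+\sum_{i=1}^nv_i(\xi_i-1)-\xi_0,\qquad v^*=\max(0,v_1,\dots,v_n).$$

The following two lemmas connect $\kappa$ to the exponential weights in (3) and then handle the positive observations.

**Lemma 4.3.** *For all such $S$ and $v$, $\;\kappa\big(e^{St}\prod_i\phi_{v_i}\big)\le\Pr(W_{S,v}\le0)$.*

**Lemma 4.4.** *Let $y\in[-1,\infty)^n$ and $S\ge1+y^*$. Suppose that $v_i=y_i$ when $y_i<0$, and that $v_i\in[0,y_i]$ otherwise. Then $\Pr(W_{S,v}\le0)\le\Pr(W_{S,y}\le0)$.*

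### 4.4 Bound on the Average Risk

Together, the lemmas yield an inequality for variables that are bounded on one side only. For $y\in[-1,\infty)^n$, let $F_y$ be the distribution function of $\sum_{i=1}^ny_i\xi_i-\xi_0$.

**Theorem 4.5.** *Let $Y_1,\dots,Y_n\ge-1$ be independent and integrable, and put $T=\sum_iEY_i$. For every $\delta\in(0,e^{-2})$,*

$$\Pr\{F_Y(T+3Y^*)\le\delta\}\le\delta.$$

Rescaling the losses gives our main result.

**Theorem 4.6.** *Let $\ell_1,\dots,\ell_n$ be independent, with arbitrary distributions on $[0,B]$. For every $\beta\in(1-e^{-2},1)$,*

$$\Pr\Big(\bar R>\Big(1+\frac3N\Big)b^*_\beta\Big)\le1-\beta.$$

*In particular, with unit weights,*

$$\Pr\Big(\frac1n\sum_{i=1}^nE\ell_i\le\Big(1+\frac3n\Big)b^*_\beta\Big)\ge\beta.$$

**Corollary 4.7.** *Let $\ell(z,\lambda)\in[0,B]$ be nonincreasing and right-continuous in $\lambda\in[\lambda_{\min},\lambda_{\max}]$, with $\ell(z,\lambda_{\max})\le\alpha$. For $\beta\in(1-e^{-2},1)$, define*

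$$\hat\lambda=\inf\{\lambda:(1+3/N)\,b^*_\beta(\lambda)\le\alpha\},$$

*with $\inf\emptyset=\lambda_{\max}$. Then $\Pr(\bar R(\hat\lambda)>\alpha)\le1-\beta$.*

With unit weights, this is the decision rule of Snell and Griffiths run at the target $n\alpha/(n+3)$.

### 4.5 Necessity of the Correction

Neither the factor nor some restriction on $\beta$ can be dropped. The first part below uses the known failure of the Clopper–Pearson bound for unequal success probabilities (Mattner and Tasto, 2014).

**Proposition 4.8.** *Take unit weights and put $\delta=1-\beta\in(0,1)$. Suppose that $\Pr(\bar R>\gamma_nb^*_\beta)\le\delta$ for all independent losses in $[0,B]$.*

1. *For every $n\ge2$, $\;\gamma_n\ge(1-\delta/n)\beta^{-1/n}\ge1+\log(1+\delta^2/4)/n$.*
2. *If $\beta<1/2$, then $\liminf\sqrt n\,(\gamma_n-1)>0$ along even $n$.*

For each fixed $\beta>1-e^{-2}$, the smallest valid factor is therefore $1+\Theta(1/n)$.

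## 5. Examples

Table 1 compares bounds that are valid for the average risk of independent losses. Its entries are calculated from the formulas, without simulation. The margin is the leading term of the bound minus the sample mean $\bar\ell$, when the sample standard deviation $\hat\sigma$ stays away from zero. For our bound, it follows from the Lindeberg central limit theorem applied to (3).

*Table 1. Upper confidence bounds with $B=1$, $\beta=0.95$ and unit weights.*

| Method | Large-sample margin | Bound after 1,000 zero losses |
|---|---|---|
| Hoeffding (1963), additive form | $1.22/\sqrt n$ | 0.0387 |
| Hoeffding–Bentkus (Bates et al., 2021) | $2.09\sqrt{\bar\ell(1-\bar\ell)/n}$ | 0.0030 |
| Empirical Bernstein (Maurer and Pontil, 2009) | $2.72\,\hat\sigma/\sqrt n$ | 0.0086 |
| Theorem 4.6 | $1.64\,\hat\sigma/\sqrt n$ | 0.0030 |

Since $\hat\sigma^2\le\bar\ell(1-\bar\ell)\le1/4$ (with divisor $n$), our margin is the smallest of the four.

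## 6. Discussion

With unit weights, our bound exceeds $b^*_\beta$ by at most $3B/n$ on every sample. Ming et al. (2026) show that Gaffke's endpoints are first-order efficient for i.i.d. data, at fixed confidence levels and in the moderate- and large-deviation regimes. A change of $3B/n$ affects none of these limits. Protection against arbitrary heterogeneity thus has no first-order cost when the data turn out to be i.i.d. Applying the theorem to $B-\ell_i$ gives a corresponding lower bound.

The theorem can also be applied conditionally. Suppose that the losses are independent given a variable $H$, such as the calibration inputs or the path of a hidden environment. The guarantee then holds given $H$, for the weighted average of the $E(\ell_i\mid H)$. Taking $H$ to be the state of nature gives the guarantee under every prior on the $n$ distributions, exchangeable or not.

The result has several limitations. It concerns the mixture of the calibration distributions, so it does not cover deployment on an unrelated population. It requires independence, at least conditionally. We do not claim that the constant 3 is optimal, and the levels $1/2\le\beta\le1-e^{-2}$ remain open. When the means are known to be equal, (2) applies with no correction.

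## 7. Related Work

**Dirichlet Bounds for a Mean.** The closest results are the theorem of Vlassis and Thomas (2026) and the refinements of Ming et al. (2026). Both test the hypothesis that every individual mean lies on one side of a common value. Zhu and Duchi (2026) allow dependence, but impose a common bound on each leave-one-out conditional mean. Their generalized binomial statistic is $\kappa$ applied to $\prod_i(1+y_it)_+$ with the largest observation omitted. Our paths produce products of this form when all means are zero. The additional work here is to treat unequal means and to return from $\kappa$ to $L^+$.

**Unequal Means.** Hoeffding (1956) compared sums of unequal Bernoulli variables with the binomial distribution, and Mattner and Tasto (2014) derived optimal one-sided bounds for binary data. For general bounded losses, the inequalities of Hoeffding (1963), Bentkus (2004) and Maurer and Pontil (2009) allow unequal distributions, with the larger margins shown in Table 1.

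**Distribution-Free Uncertainty Quantification.** Corollary 4.7 uses the calibration argument of Bates et al. (2021). Fixed weights in $[0,1]$ follow Barber et al. (2023), who study marginal coverage beyond exchangeability. Lou and Luo (2026) give a different weighted extension of the quadrature method, aimed at a shift between calibration and deployment.

**Techniques.** Exponential weights and the reduction to two-point laws are standard in the study of Gaffke's statistic. Decomposing an entrance time by its pivotal coordinate is the Margulis–Russo formula (Russo, 1981). Comparing weighted gamma sums by locating a mode, as in Lemma 4.4, follows Bock et al. (1987) and Székely and Bakirov (2003).

## 8. Conclusion

The quadrature bound does not need identically distributed calibration data. At the usual confidence levels, multiplying it by $1+3/n$ makes it valid for the average risk of any independent sample, and no correction of smaller order suffices.

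## Impact Statement

These results support risk certification with pooled data. A low average risk can conceal a high risk for one subpopulation, which should be assessed separately where it matters.

## References

- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Annals of Statistics*.
- Bates, S., Angelopoulos, A., Lei, L., Malik, J., and Jordan, M. I. (2021). Distribution-free, risk-controlling prediction sets. *Journal of the ACM*.
- Bentkus, V. (2004). On Hoeffding's inequalities. *Annals of Probability*.
- Bock, M. E., Diaconis, P., Huffer, F. W., and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics*.
- Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*.
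- Learned-Miller, E., and Thomas, P. S. (2020). A new confidence interval for the mean of a bounded random variable. arXiv preprint.
- Lou, X., and Luo, P. (2026). Weighted Bayesian conformal prediction. arXiv:2604.06464.
- Mattner, L., and Tasto, C. (2014). Confidence intervals for average success probabilities. arXiv:1403.0229.
- Maurer, A., and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*.
- Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*.
- Snell, J. C., and Griffiths, T. L. (2025). Conformal prediction as Bayesian quadrature. *ICML*. arXiv:2502.13228.
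- Székely, G. J., and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields*.
- Vlassis, N., and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv preprint.
- Zhu, Y., and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

## Appendix A. Theoretical Preliminaries

### A.1 Log-concavity

Convolutions of log-concave densities are log-concave, and a log-concave density has a log-concave distribution function (Prékopa, 1973). If $X$ has such a density and distribution function $F$, Jensen's inequality gives Grünbaum's bound

$$F(EX)\ge\exp\big(E\log F(X)\big)=e^{-1}. \tag{4}$$

### A.2 Flattenings

For $-1\le y\le v\le0$ and $t\in I$,

$$\log\frac{\phi_v(t)}{\phi_y(t)}=\int_y^v\frac{|u|\,t^2}{1+ut}\,du.$$

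The denominator is at least one for $t<0$ and lies in $(0,1]$ for $t>0$. Hence $\phi_v\succeq e^{ct^2}\phi_y$ with $c=(y^2-v^2)/2$.

It follows that, for any $y\ge-1$ and any $v$ between $0$ and $y$, every flattening of $v$ is a flattening of $y$. In particular, $\phi_v$ and the constant $\phi_0=1$ are flattenings of $y$.

### A.3 Sums of Exponential Variables

Put $v_0=-1$ and $s=S-\sum_{i=1}^nv_i$, so that $W=W_{S,v}=s+\sum_{i=0}^nv_i\xi_i$. Let $f$ be the density of $W$, which is log-concave. Let $f_i$ be the density of $W+v_i\xi'$, where $\xi'$ is a further independent standard exponential.

In Lemmas 4.3 and 4.4 we may assume that at least three of $v_0,\dots,v_n$ are negative. To see this, append two coordinates equal to $-\varepsilon$ to $v$ and $y$, keeping $S$ fixed, and let $\varepsilon\downarrow0$. The probabilities converge because $W$ has a density. The ratios $\kappa$ converge by dominated convergence, since the integrands are at most $e^{St}$.

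The characteristic function $e^{\mathrm i\omega s}\prod_i(1-\mathrm i\omega v_i)^{-1}$ of $W$ is then $O(|\omega|^{-3})$, so $f$ and the $f_i$ are $C^1$. The characteristic function of $f_i$ has one extra factor $(1-\mathrm i\omega v_i)^{-1}$. Treating $s,v_0,\dots,v_n$ as free parameters, Fourier inversion gives

$$\partial_s\Pr(W\le0)=-f(0),\qquad\partial_{v_i}\Pr(W\le0)=-f_i(0), \tag{5}$$

$$v_if_i'=f-f_i,\qquad(x-s)f(x)=\sum_{i=0}^nv_if_i(x). \tag{6}$$

## Appendix B. Proofs

### B.1 Proof of Lemma 4.1

Let $o$ be the point of $[l,h]$ nearest to zero. Put

$$a=o-l,\qquad b=h-o,\qquad m=EY-o=pb-qa.$$

Then $a\in[0,1]$ and $b\in[0,h_+]$. Moreover, $-a$ lies between $0$ and $l$, and $b$ lies between $0$ and $h$. We also have $l-EY=-a-m$ and $h-EY=b-m$. By Section A.2, for part 1 it suffices to find flattenings of $-a$ and of $b$.

**Case $m\ge0$.** Define

$$1-p(t)=\min\{1,\;q(1-at)e^{-mt}\}.$$

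This path is nondecreasing. Since $a+m=p(a+b)>0$, it satisfies $p(-\infty)=0$ and $p'(0)=q(a+m)>0$. The truncation at one is active only for $t<0$. Therefore

$$G_l\succeq(1-at)e^{-mt}=e^{(-a-m)t}\phi_{-a}.$$

For the upper value, note that $m\le pb\le b$. Thus $p(b-x)\ge m-x$ on $[0,m]$, and there is $d\in[0,m]$ with

$$\int_0^dp(b-x)\,dx=\int_0^m(m-x)\,dx.$$

We use the identities

$$e^{mt}-q(1-at)=p(1+bt)+t^2\int_0^m(m-x)e^{xt}\,dx,$$

$$p\big(1+(b-d)t\big)e^{dt}=p(1+bt)+t^2\int_0^dp(b-x)e^{xt}\,dx.$$

The first is Taylor's formula, and the second follows by differentiating in $d$. Their difference is $t^2\int_0^m\eta(x)e^{xt}dx$, where $\eta(x)=(m-x)-p(b-x)\mathbf 1\{x\le d\}$.

The function $\eta$ has integral zero, is nonpositive on $[0,d]$, and is nonnegative on $(d,m]$. Hence the difference equals $t^2\int_0^m\eta(x)(e^{xt}-e^{dt})\,dx$, which is nonpositive for $t<0$ and nonnegative for $t>0$. Taking positive parts of the two left sides and dividing by $pe^{mt}$ gives

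$$G_h\succeq\big(1+(b-d)t\big)_+e^{(d-m)t}=e^{(b-m)t}\phi_{b-d}.$$

This proves part 1.

For part 2, put $a'=am/(a+m)$. Since $a\le1$, we have $a'\le m/(1+m)$. Where the truncation is active, $p'(t)=0$. Elsewhere, $p'(t)/p'(0)=(1-a't)e^{-mt}$. For $t<0$, we have $1-a't\le1-mt\le e^{-mt}$. For $0<t<1$,

$$1-a't\ge1-\frac{mt}{1+mt}=\frac1{1+mt}\ge e^{-mt}.$$

Thus $p'(t)/p'(0)\succeq e^{-2mt}$. Part 2 follows because $m\le b\le h_+$ implies $-2m\ge b-m-2h_+$.

**Case $m<0$.** Put $\mu=-m\in(0,qa]$ and define

$$p(t)=p\,(1+bt)_+\,e^{\mu t}.$$

This path is nondecreasing and convex, with $p(-\infty)=0$ and $p'(0)=p(b+\mu)>0$. Whenever $1+bt\ge0$,

$$e^{-\mu t}\big(1-p(t)\big)=q(1-at)+\big(e^{-\mu t}-1+\mu t\big). \tag{7}$$

When $1+bt<0$, the left side is at most the right side. Equation (7) shows that $p(t)<1$ on $[0,1)$, and hence on $I$.

For the upper value, $G_h=e^{(b-m)t}\phi_b$. Also, $p'(t)/p'(0)$ equals $\big(1+\frac{\mu b}{b+\mu}t\big)e^{\mu t}$ when $1+bt>0$, and zero when $1+bt<0$. Thus $p'(t)/p'(0)\succeq e^{\mu t}$. This gives part 2, since $\mu\ge b-m-2h_+$.

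It remains to show that $\psi=e^{(a+m)t}G_l$ is a flattening of $-a<0$. The function $G_l$ is positive and concave, so $\psi$ is positive and log-concave. Since $\psi(0)=1$ and $\psi'(0)=a-\mu-p(b+\mu)/q=0$, we have $\psi\le1$. Put $x=\mu t$. By (7),

$$\frac{\psi(t)}{\phi_{-a}(t)}\le1+\frac{e^{-x}-1+x}{q(1-at)},$$

with equality for $t\ge0$.

For $t<0$, we have $1-at\ge1-x$ and $e^{-x}/(1-x)\le e^{x^2/2}$. Bernoulli's inequality then gives

$$\frac{\psi(t)}{\phi_{-a}(t)}\le1+\frac{e^{x^2/2}-1}q\le e^{x^2/(2q)}.$$

For $0<t<1$, we have $0<q(1-at)\le q-x$, so the ratio is at least $(e^{-x}-p)/(q-x)$. This expression equals one at $x=0$. For $0\le x<q$, the inequality $e^{-x}-p\ge q-x$ gives

$$\frac d{dx}\log\frac{e^{-x}-p}{q-x}=\frac1{q-x}-1-\frac p{e^{-x}-p}\ge\frac q{q-x}-1\ge\frac xq.$$

The ratio is therefore at least $e^{x^2/(2q)}$. Hence $\psi\succeq e^{ct^2}\phi_{-a}$ with $c=\mu^2/(2q)$. ∎

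### B.2 Proof of Lemma 4.2

We first compare two conditional moments. Let $X$ have a log-concave density that is positive near zero. Let $F$ be its distribution function, and suppose that $k=F(0)\le e^{-2}$. Concavity of $\log F$ gives $F(t)\le ke^{rt}$, where $r=F'(0)/k>0$. Thus, for $u\ge0$,

$$\Pr(-rX>u\mid X<0)\le e^{-u},$$

$$\Pr(rX\le u\mid X>0)\le\frac{k(e^u-1)}{1-k}\le\frac{e^u-1}{e^2-1}.$$

These stochastic comparisons imply

$$E(r^2X^2\mid X<0)\le2=\int_0^2\frac{u^2e^u}{e^2-1}\,du\le E(r^2X^2\mid X>0). \tag{8}$$

For $\theta\in[0,1]$, let $g_\theta=e^{\theta\rho}g_0$. As a geometric mean of $g_0$ and $g_1$, it is log-concave and at most $g_0+g_1$. Its integrals over $(-\infty,0)$ and $(0,1)$ are Laplace transforms in $\theta$ that are finite on $[0,1]$. Hence $k(\theta)=\kappa(g_\theta)$ is continuous on $[0,1]$ and differentiable on $(0,1)$.

If $X$ has density proportional to $g_\theta$, then

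$$\begin{aligned}\frac d{d\theta}\log\frac{k(\theta)}{1-k(\theta)}&=E\big(\rho(X)\mid X<0\big)-E\big(\rho(X)\mid X>0\big)\\&\le c\,\big[E(X^2\mid X<0)-E(X^2\mid X>0)\big].\end{aligned}$$

By (8), this is nonpositive whenever $k(\theta)\le e^{-2}$. Since $k(0)<e^{-2}$, the function $k$ never reaches $e^{-2}$ and is nonincreasing. ∎

### B.3 Proof of Lemma 4.3

Use the notation of Section A.3. The function

$$g(t)=e^{St}\prod_{i=1}^n\phi_{v_i}(t)=e^{st}\prod_{i=1}^n(1+v_it)_+$$

is positive precisely on $J=(-1/v^*,1)$, where $-1/0=-\infty$. For $t\in J$, we have $Ee^{-tW}=1/\big((1-t)g(t)\big)$.

Tilting the law of $W$ by $e^{-tW}$ replaces each $v_i$ by $v_i(t)=v_i/(1+v_it)$. Define

$$\Pi(t)=\Pr\Big(s+\sum_{i=0}^nv_i(t)\xi_i\le0\Big).$$

Then $\Pi(0)=\Pr(W\le0)$. As $t\uparrow1$, the coefficient $v_0(t)$ tends to $-\infty$ and the others stay bounded above, so $\Pi(t)\to1$.

The same tilt changes $f_i(0)$ to $(1+v_it)(1-t)g(t)f_i(0)$. Since $v_i'(t)=-v_i(t)^2$, equation (5) gives

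$$\Pi'(t)=g(t)\chi(t),\qquad\chi(t)=\sum_{i=0}^nv_i^2f_i(0)\,\frac{1-t}{1+v_it}.$$

The function $\chi$ is nonnegative, and it is nonincreasing on $J$ because each $v_i\ge-1$. Integrating on either side of zero yields

$$\Pi(0)\ge\chi(0)\int_{-\infty}^0g,\qquad1-\Pi(0)\le\chi(0)\int_0^1g.$$

Hence $(1-\Pi(0))\int_{-\infty}^0g\le\Pi(0)\int_0^1g$, which says that $\kappa(g)\le\Pi(0)$. ∎

### B.4 Proof of Lemma 4.4

Fix any $v$ allowed by the statement, and let $x_0$ be a mode of $f$. Each $f_i$ is an average of translates of $f$, so $d_i=f(x_0)-f_i(x_0)\ge0$.

Differentiating the second identity in (6) at $x_0$ and using the first gives $f(x_0)=\sum_{i=0}^nd_i$. Since $EW=s+\sum_{i=0}^nv_i$, the second identity itself gives

$$(EW-x_0)f(x_0)=\sum_{i=0}^nv_id_i\le y^*f(x_0).$$

As $EW=S-1\ge y^*$, we conclude that $x_0\ge0$. Thus $f$ is nondecreasing on $(-\infty,0]$.

If $v_i\ge0$, it follows that $f_i(0)=Ef(-v_i\xi')\le f(0)$. By (5), the derivative of $\Pr(W_{S,v}\le0)$ in $v_i$, with $S$ held fixed, is $f(0)-f_i(0)\ge0$. This holds for every allowed $v$, so we may raise the coordinates of $v$ to those of $y$ one at a time. ∎

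### B.5 Proof of Theorem 4.5

**Reduction to two-point laws.** Every law $P$ with finite mean $m$ is a mixture of laws that have mean $m$ and at most two values. Explicitly, keep any atom at $m$, and mix the mean-$m$ laws on $\{l,h\}$, $l<m<h$, with respect to the measure

$$\frac{(h-l)\,P(dl)\,P(dh)}{\int(x-m)_+\,P(dx)}.$$

Decomposing each coordinate in this way preserves independence, the lower bound $-1$, and $T$. We may therefore assume that each $Y_i$ is either constant or takes two values $l_i<h_i$.

For a nonconstant coordinate, let $p_i(\cdot)$ and $G_{i,y}$ be given by Lemma 4.1. For a constant coordinate, put $G_{i,y}=1$. For each outcome $y$ and each nonconstant coordinate $j$ with $y_j=h_j$, define

$$g_{y,j}(t)=\frac{p_j'(t)}{p_j'(0)}\prod_{i\ne j}G_{i,y_i}(t).$$

This function is integrable on $I$ and positive near zero. Let $D$ be the set of outcomes with $F_y(T+3y^*)\le\delta$.

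**Bound for one outcome.** Fix $y\in D$ and put $S=\sum_iy_i-T-2y^*$. Since $\delta<e^{-1}$, inequality (4) gives $\sum_iy_i-1>T+3y^*$. Therefore

$$S>1+y^*,\qquad\Pr(W_{S,y}\le0)=F_y(T+2y^*)\le\delta.$$

In particular, the smallest outcome is not in $D$, because its sum is at most $T$.

Suppose that $y_j=h_j$. Apply part 2 of Lemma 4.1 to coordinate $j$ and part 1 to the other nonconstant coordinates. The exponents add to $\sum_i(y_i-EY_i)-2(y_j)_+\ge S$, so

$$g_{y,j}\succeq g_1:=e^{St}\prod_{i=1}^n\psi_i.$$

Here each $\psi_i$ is a flattening of $y_i$. We take $\psi_i=1$ for $i=j$ and for constant coordinates, as Section A.2 permits.

If $y_i\ge0$, write $\psi_i=\phi_{v_i}$ with $v_i\in[0,y_i]$. If $y_i<0$, put $v_i=y_i$. Let $g_0=e^{St}\prod_i\phi_{v_i}$. By Lemmas 4.3 and 4.4,

$$\kappa(g_0)\le\Pr(W_{S,v}\le0)\le\Pr(W_{S,y}\le0)\le\delta<e^{-2}.$$

Both $g_0$ and $g_1$ are log-concave, positive near zero, and at most $e^{St}$. Lemma 4.2 applies with $\rho=\sum_{i:y_i<0}\log(\psi_i/\phi_{y_i})$. We obtain

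$$\kappa(g_{y,j})\le\kappa(g_1)\le\kappa(g_0)\le\delta. \tag{9}$$

**Entrance into the failure set.** Let $A$ be the set of outcomes that are coordinatewise at least some member of $D$. Call $(x,j)$ *pivotal* if $x\in A$, $x_j=h_j$, and lowering coordinate $j$ to $l_j$ takes $x$ out of $A$.

For a pivotal pair, choose $y\in D$ with $y\le x$. Pivotality forces $y_j=h_j$. Monotonicity of the paths gives $G_{i,h_i}\succeq1\succeq G_{i,l_i}$, so $g_{x,j}\succeq g_{y,j}$. By (9), $\kappa(g_{x,j})\le\delta$.

Let $V_i$ be independent uniform variables on $(0,1)$. For nonconstant coordinates, set $Y_i(t)=h_i$ if $V_i\le p_i(t)$ and $Y_i(t)=l_i$ otherwise. Keep the constant coordinates fixed. The process $Y(t)$ is nondecreasing and starts at the smallest outcome, which is outside $A$. At time zero it has the law of $Y$.

The switching times are independent, with possibly defective densities $p_i'$ on $I$, so almost surely no two coincide in $I$. The process can thus enter $A$ only through a pivotal pair, and at most once. On $I$, its entrance time $\tau$ has density

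$$\sum_{(x,j)\text{ pivotal}}p_j'(t)\prod_{i\ne j}\Pr\big(Y_i(t)=x_i\big)=\sum_{(x,j)\text{ pivotal}}C_{x,j}\,g_{x,j}(t),$$

where $C_{x,j}=p_j'(0)\prod_{i\ne j}\Pr(Y_i=x_i)>0$. Each term has at most a fraction $\delta$ of its integral on $(-\infty,0)$. Hence

$$\Pr(Y\in D)\le\Pr(\tau\le0)\le\delta\,\Pr(\tau<1)\le\delta.\qquad∎$$

### B.6 Proof of Theorem 4.6

Put $r=\bar R/(1+3/N)\in[0,B)$ and

$$Y_i=\frac{w_i(r-\ell_i)}{B-r}.$$

These variables are independent and at least $-1$. Since the losses are nonnegative, $Y^*\le r/(B-r)$. Also,

$$T=\frac{N(r-\bar R)}{B-r}=-\frac{3r}{B-r}.$$

Thus $T+3Y^*\le0$. By (3), $L^+\ge r$ if and only if $\sum_iY_i\xi_i-\xi_0\le0$.

If $\bar R>(1+3/N)b^*_\beta$, then $b^*_\beta<r$, and so

$$F_Y(T+3Y^*)\le F_Y(0)=\Pr(L^+\ge r\mid\ell_{1:n})\le1-\beta.$$

By Theorem 4.5, this event has probability at most $1-\beta$. ∎

### B.7 Proof of Corollary 4.7

The function $\bar R$ is nonincreasing and right-continuous, and $\bar R(\lambda_{\max})\le\alpha$. So $\{\lambda:\bar R(\lambda)>\alpha\}$ is either empty, in which case there is nothing to prove, or an interval $[\lambda_{\min},\lambda_0)$.

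Take $\lambda_k\uparrow\lambda_0$ within this interval, and let $A_k$ be the event that $(1+3/N)b^*_\beta(\lambda_k)\le\alpha$. Theorem 4.6 gives $\Pr(A_k)\le1-\beta$. Because $b^*_\beta(\lambda)$ is nonincreasing, the events $A_k$ increase with $k$ and their union contains $\{\hat\lambda<\lambda_0\}$. That union has probability at most $1-\beta$. ∎

### B.8 Proof of Proposition 4.8

Rescale so that $B=1$.

For part 1, let $\ell_2=\dots=\ell_n=1$. Let $\ell_1$ equal zero with probability $p>\delta$ and one otherwise, so that $\bar R=1-p/n$. When $\ell_1=0$, we have $L^+\sim\mathrm{Beta}(n,1)$ and $b^*_\beta=\beta^{1/n}$. This event has probability greater than $\delta$, so validity requires $\gamma_n\beta^{1/n}\ge1-p/n$. Letting $p\downarrow\delta$ proves the first inequality. The second follows from $e^x\ge1+x$ and

$$(1-\delta/n)^n\ge(1-\delta/2)^2\ge\beta\,(1+\delta^2/4).$$

For part 2, let half of the losses be identically zero and half identically one. Then $\bar R=1/2$ and $L^+\sim\mathrm{Beta}(n/2+1,n/2)$. With $\Phi$ the standard normal distribution function,

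$$b^*_\beta=\frac12+\frac{\Phi^{-1}(\beta)}{2\sqrt n}+o(n^{-1/2}).$$

The data are deterministic, so validity requires $\gamma_nb^*_\beta\ge1/2$. Hence $\liminf\sqrt n\,(\gamma_n-1)\ge-\Phi^{-1}(\beta)>0$. ∎
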